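\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{A Short Proof of the Condition for Linearity of\\ $L_p$ Optimal Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Why does a differential equation decide whether an optimal estimator is linear? For a source observed in independent additive noise, and for even $p$, Akyol, Viswanatha and Rose characterized linearity of the $L_p$ optimal estimator by an equation in the two characteristic functions. This paper proves their theorem in two steps: the derivative of the cost at a linear estimator is a signed measure, and the equation says that the Fourier transform of this measure vanishes. The proof needs no densities, convolutions or second variations, and its only algebra is the binomial theorem. We then specialize to mean square error (MSE), where an example shows that the usual matching condition needs a qualification when the characteristic function of the noise has zeros. The same proof also covers vector sources, for every even $p$.
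\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{uppose} that a source $X$ is to be recovered from $Y=X+Z$, where the noise $Z$ is independent of $X$ and the error is measured in the $L_p$ norm. A linear estimator is specified by a single number, so it is useful to know when nothing is lost by using one. Akyol, Viswanatha and Rose answered this question for even $p$. Their main theorem \cite[Theorem 1]{avr} states that $kY$ is optimal exactly when the characteristic functions of $X$ and $Z$ satisfy a bilinear differential equation of order $p-1$.

Their proof has two parts. The first derives an orthogonality condition by variational calculus, with a second variation for sufficiency and a polynomial factorization for uniqueness \cite[Section II and Appendix A]{avr}. The second turns that condition into a pointwise identity between convolutions of densities and takes its Fourier transform. The Leibniz rule then produces a double sum, which is reordered, reindexed and resummed \cite[Appendix B]{avr}. We know of no simpler published proof for general noise and every even $p$.

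Related arguments have a long history. For $p=2$ the question is one of linear regression, studied by Laha \cite{laha} among others. A standard device in that literature is to express $\E\{V|Y\}=0$ as $\E\{Ve^{j\omega Y}\}=0$ for all $\omega$ \cite{ll,klr}. Exponential test functions have more recently been applied to the MSE problem in Poisson and Gaussian noise \cite{dfp}. The orthogonality condition for best $L_p$ approximation is also classical; see \cite[Proposition 2]{mmpe} for a version in Gaussian noise. Barnes, Dytso, Liu and Poor \cite{bdlp} use it to study linearity for all $p\geq1$, again in Gaussian noise, by way of a convolution equation.

The present paper shortens the proof of the general theorem. Its ingredients, convexity and exponential test functions, are the classical ones just credited. The saving comes from two choices. First, we write the error in terms of the independent variables $X$ and $Z$ before expanding it. The differential equation then appears at once in its final form, and the convolutions and the double sum never arise. Second, we use the fact that the cost is a convex polynomial along every line of estimators. Necessity, sufficiency and uniqueness can then be read off two of its coefficients. No result of \cite{avr} is used, and no orthogonality principle is assumed.

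Section II fixes notation and recalls the two facts on characteristic functions needed for the main theorem. Section III proves that theorem and specializes it to MSE. Sections IV and V briefly treat linearity at two signal to noise ratios (SNR) and vector sources, and Section VI concludes.

\section{Review of the Estimation Problem}

\subsection{Setting and Notation}

Let $p\geq2$ be an even integer. Let $X$ and $Z$ be independent real random variables with finite $p^{th}$ moments, and let $Y=X+Z$. They need not have densities. We write $j=\sqrt{-1}$ and $F_X(\omega)=\E\{e^{j\omega X}\}$, and $F^{(m)}$ denotes the $m^{th}$ derivative of $F$. An estimator is a Borel function $h$ of the observation. It is optimal if it minimizes the cost $\E\{(h(Y)-X)^p\}$. Estimators that agree almost surely are identified.

\subsection{Two Facts on Characteristic Functions}

Both facts below are textbook material \cite[Sections 26 and 29]{bill}, and the proof in \cite{avr} also relies on them.
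\begin{itemize}
\item[(F1)] If $\E\{|X|^p\}<\infty$, then $F_X$ is $p$ times continuously differentiable, and $F_X^{(m)}(\omega)=\E\{(jX)^me^{j\omega X}\}$ for $0\leq m\leq p$.
\item[(F2)] A finite signed Borel measure on $\R$ (or $\R^d$) is zero if and only if its Fourier transform is identically zero. This is the uniqueness theorem for characteristic functions, applied to the positive and negative parts of the measure.
\end{itemize}

\section{The Condition for Linearity}

\subsection{The $L_p$ Norm}

\begin{theo}[Akyol, Viswanatha and Rose]
\label{main}
Let $k\in\R$. The estimator $h(Y)=kY$ is $L_p$ optimal if and only if
\begin{equation}
\label{ode}
\sum_{m=0}^{p-1}\binom{p-1}{m}(k-1)^m\,k^{p-1-m}\,F_X^{(m)}(\omega)\,F_Z^{(p-1-m)}(\omega)=0
\quad\text{for all }\omega\in\R .
\end{equation}
In that case it is the only optimal estimator.
\end{theo}

For $k\neq0$, division by $k^{p-1}$ gives the equation as printed in \cite{avr}. The form (\ref{ode}), with $0^0=1$, also covers $k=0$.

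\begin{IEEEproof}
Write the error as
\begin{equation}
W=kY-X=(k-1)X+kZ ,
\end{equation}
and define a finite signed measure on $\R$ by $\nu(B)=\E\{W^{p-1}1_B(Y)\}$. Thus $\int\eta\,d\nu=\E\{W^{p-1}\eta(Y)\}$ whenever $W^{p-1}\eta(Y)$ is integrable. We show that optimality and (\ref{ode}) are each equivalent to $\nu=0$.

\emph{Step 1: optimality.} The estimators of finite cost are those of the form $kY+\eta(Y)$ with $\E\{\eta(Y)^p\}<\infty$. For such an $\eta$, the cost of $kY+\epsilon\eta(Y)$ is
\begin{equation}
\label{poly}
\E\{(W+\epsilon\eta(Y))^p\}=\E\{W^p\}+\epsilon\,p\!\int\eta\,d\nu+\dots+\epsilon^p\,\E\{\eta(Y)^p\}.
\end{equation}
This is a polynomial in $\epsilon$, with finite coefficients by H\"older's inequality, and it is convex because $p$ is even. It is therefore minimal at $\epsilon=0$ if and only if $\int\eta\,d\nu=0$. Hence $kY$ is optimal if and only if this integral vanishes for every such $\eta$. Since indicator functions are among them, this means $\nu=0$.

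If $kY$ and $kY+\eta(Y)$ are both optimal, the convex polynomial (\ref{poly}) is constant on $[0,1]$. Its coefficient $\E\{\eta(Y)^p\}$ is then zero, which gives uniqueness.

\emph{Step 2: the equation.} By the binomial theorem and independence,
\begin{align}
j^{p-1}\!\int e^{j\omega y}\,d\nu(y)
&=\E\left\{[(k-1)jX+kjZ]^{p-1}e^{j\omega X}e^{j\omega Z}\right\}\nonumber\\
&=\sum_{m=0}^{p-1}\binom{p-1}{m}(k-1)^mk^{p-1-m}\,
\E\{(jX)^me^{j\omega X}\}\,\E\{(jZ)^{p-1-m}e^{j\omega Z}\}.
\label{ft}
\end{align}
By (F1), this is the left side of (\ref{ode}). By (F2), it vanishes for all $\omega$ if and only if $\nu=0$.
\end{IEEEproof}

{\bf Remark}: The proof in \cite{avr} expands $(x-ky)^{p-1}$ in powers of $x$ and $y$. After transformation, each factor $y$ differentiates a product of two functions, and this creates the double sum. Collapsing that sum amounts to substituting $y=x+z$ on the Fourier side. Above, the substitution is made at the outset.

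The proof of the main theorem is now complete. The rest of the paper draws consequences from it.

\subsection{The MSE Case: Matching Distributions}

Here and in Section IV, $p=2$, and $X$ and $Z$ have zero means and positive variances. The SNR is $\gamma=\sigma_x^2/\sigma_z^2$. Following \cite{avr}, we say that $X$ \emph{matches} $Z$ if the optimal estimator is linear. The cost of $kY$ is $(k-1)^2\sigma_x^2+k^2\sigma_z^2$, so the only candidate is $k=\gamma/(\gamma+1)$. By Theorem \ref{main}, $X$ matches $Z$ if and only if
\begin{equation}
\label{mse}
F_X'(\omega)F_Z(\omega)=\gamma F_X(\omega)F_Z'(\omega)\quad\text{for all }\omega\in\R .
\end{equation}

In \cite[Theorem 2]{avr} this equation is integrated to $F_X=F_Z^\gamma$, a step that needs care at the zeros of $F_Z$. Let $I$ range over the maximal open intervals on which $F_Z\neq0$, and let $I_0$ be the one containing the origin. On each $I$ fix a continuous logarithm $L$ of $F_Z$, with $L(0)=0$ on $I_0$.

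\begin{theo}
\label{match}
The source $X$ matches $Z$ if and only if on each interval $I$ we have $F_X=c_Ie^{\gamma L}$ for some constant $c_I$. Necessarily $c_{I_0}=1$.
\end{theo}

\begin{IEEEproof}
On each $I$,
\begin{equation}
\left(F_Xe^{-\gamma L}\right)'=e^{-(\gamma+1)L}\left(F_X'F_Z-\gamma F_XF_Z'\right).
\end{equation}
The stated condition therefore says that (\ref{mse}) holds wherever $F_Z\neq0$. In that case (\ref{mse}) extends to the closure of this set by continuity, and outside the closure it holds because $F_Z=F_Z'=0$. Finally, $c_{I_0}=F_X(0)=1$.
\end{IEEEproof}

Call $F$ a \emph{determination} of $F_Z^\gamma$ if it vanishes where $F_Z$ does and, on each $I$, equals $\exp(\gamma\log F_Z)$ for some continuous logarithm. The existence statement of \cite{avr} takes the following form.

\begin{cor}
\label{exist}
Fix the noise $Z$ and $\gamma>0$.
\begin{itemize}
\item[i)] If a determination of $F_Z^\gamma$ is a characteristic function, then it is that of a source matching $Z$ at SNR $\gamma$.
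\item[ii)] Suppose that $F_Z$ has no real zeros, or is analytic near the origin. Then at most one source distribution matches $Z$ at SNR $\gamma$, and its characteristic function is a determination of $F_Z^\gamma$.
\end{itemize}
\end{cor}

\begin{IEEEproof}
See Appendix \ref{appa}.
\end{IEEEproof}

Source and noise may be interchanged in these results, with $1/\gamma$ in place of $\gamma$, since this leaves (\ref{mse}) unchanged. The next example shows that the hypothesis in ii) cannot simply be dropped. It rests on the classical fact that distinct characteristic functions can agree on an interval \cite[Section XV.2]{feller}.

{\bf Example 1}: Let $X$ have an even density $f$ with all moments finite and with $F_X(\omega)=0$ for $|\omega|\geq1$. Let $Z$ have density $(1+\cos3x)f^{*n}(x)$, where $f^{*n}$ is the $n$-fold convolution. Then $X$ matches $Z$ at SNR $1/n$. For $n=1$, source and noise have equal variances but different distributions. For $n=3$, no determination of $F_Z^{1/3}$ is a characteristic function, although a matching source exists. These claims are verified in Appendix \ref{appb}. Thus the ``only if'' parts of \cite[Theorems 2 and 3]{avr} need an additional hypothesis. The main theorem is unaffected.

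\section{An Implication: Linearity at Two SNR Values}

Theorem \ref{match} gives a short route to the MSE part of \cite[Theorem 4]{avr}. We use the rescaling argument familiar from P\'olya's characterization of the Gaussian distribution \cite{polya}.

\begin{cor}
Let $0<|\alpha|<1$. The source $X$ matches both $Z$ and $\alpha Z$ if and only if $X$ and $Z$ are Gaussian.
\end{cor}

\begin{IEEEproof}
Gaussian pairs satisfy (\ref{mse}). Conversely, two applications of Theorem \ref{match} give
$e^{\gamma L(\omega)}=F_X(\omega)=e^{\gamma\alpha^{-2}L(\alpha\omega)}$ on the symmetric interval $I_0$. The two exponents are continuous and vanish at the origin, so they are equal. By iteration and Taylor's formula,
\begin{equation}
L(\omega)=\lim_{n\to\infty}\alpha^{-2n}L(\alpha^n\omega)=-\sigma_z^2\omega^2/2,\qquad\omega\in I_0 .
\end{equation}
By continuity, $F_Z$ cannot vanish at a finite endpoint of $I_0$. Hence $I_0=\R$, and both $F_Z=e^L$ and $F_X=e^{\gamma L}$ are Gaussian.
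\end{IEEEproof}

\section{Extension to Vector Sources}

Let $\boldsymbol X,\boldsymbol Z\in\R^d$ be independent with finite $p^{th}$ moments, let $\boldsymbol Y=\boldsymbol X+\boldsymbol Z$, and take the cost $\sum_i\E\{[\boldsymbol h(\boldsymbol Y)-\boldsymbol X]_i^p\}$, where $[\cdot]_i$ is the $i^{th}$ coordinate. The case $p=2$ is treated in \cite{avr} by a separate derivation. The proof in Section III covers every even $p$.

\begin{theo}
Let $K$ be a real $d\times d$ matrix, and let $I_d$ be the identity. The estimator $K\boldsymbol Y$ is optimal if and only if, for all $\boldsymbol\omega\in\R^d$ and $1\leq i\leq d$,
\begin{equation}
\label{vec}
\left[(K-I_d)\nabla_{\boldsymbol s}+K\nabla_{\boldsymbol t}\right]_i^{\,p-1}
F_X(\boldsymbol s)F_Z(\boldsymbol t)\Big|_{\boldsymbol s=\boldsymbol t=\boldsymbol\omega}=0 .
\end{equation}
\end{theo}

\begin{IEEEproof}
The cost is minimized one coordinate at a time. Put $W_i=[(K-I_d)\boldsymbol X+K\boldsymbol Z]_i$ and $\nu_i(B)=\E\{W_i^{p-1}1_B(\boldsymbol Y)\}$. By Step 1, $K\boldsymbol Y$ is optimal if and only if every $\nu_i$ is zero. Differentiating $F_X(\boldsymbol s)F_Z(\boldsymbol t)=\E\{e^{j\boldsymbol s^T\boldsymbol X+j\boldsymbol t^T\boldsymbol Z}\}$ under the expectation shows that the left side of (\ref{vec}) is $j^{p-1}$ times the Fourier transform of $\nu_i$. Now apply (F2).
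\end{IEEEproof}

Take $p=2$, zero means, nonsingular covariances $R_X$ and $R_Z$, and $K=R_X(R_X+R_Z)^{-1}$. Then $(I_d-K)^{-1}K=(I_d-K)^{-1}-I_d=R_XR_Z^{-1}$, so (\ref{vec}) becomes
\begin{equation}
F_Z\nabla F_X=R_XR_Z^{-1}F_X\nabla F_Z .
\end{equation}
This is the condition of \cite[Theorem 6]{avr}, with denominators cleared and before $R_XR_Z^{-1}$ is diagonalized.

\section{Conclusion}

We proved the linearity condition of Akyol, Viswanatha and Rose by computing one signed measure in two ways. Up to constant factors, it is the derivative of the cost at the linear estimator, and its Fourier transform is the left side of their differential equation. The argument requires only independence and finite $p^{th}$ moments, and it applies equally to vectors. For MSE it recovers the matching condition and shows how zeros of the characteristic function limit that condition.

\appendices

\section{Proof of Corollary \ref{exist}}
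\label{appa}

We use two standard results \cite[Chapters 2 and 7]{lukacs}. A distribution whose characteristic function is twice differentiable at the origin has finite variance. A characteristic function that is analytic near the origin extends analytically to a horizontal strip containing $\R$.

i) Let $F$ be such a determination. Since $F(0)=1$, we have $F=e^{\gamma L}$ on $I_0$, so $F'(0)=0$ and $F''(0)=-\gamma\sigma_z^2$. The corresponding source has zero mean and variance $\gamma\sigma_z^2$. On each $I$, $F$ is a constant multiple of $e^{\gamma L}$, so Theorem \ref{match} applies.

ii) Let $X$ match $Z$, so that $F_X=e^{\gamma L}$ on $I_0$. If $F_Z$ has no real zeros, then $I_0=\R$ and we are done. If $F_Z$ is analytic near the origin, then so is $F_X$, and both extend to a common strip. The identity theorem shows that $F_X$ is unique. The zeros of $F_Z$ in the strip are isolated, so the identity $F_X=\exp(\gamma\log F_Z)$ can be continued from the origin to each interval $I$ along a path that avoids them. By continuity, $F_X$ vanishes at the real zeros of $F_Z$. Hence $F_X$ is a determination of $F_Z^\gamma$.

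\section{Verification of Example 1}
\label{appb}

Let $g$ be a smooth, real, even function supported in $[-\frac12,\frac12]$, with $\int g^2=1$. Its Fourier transform $\hat g$ is real, even and rapidly decreasing. Then $f=\hat g^2/(2\pi)$ is a density of the required kind, with characteristic function $F_X=g*g$. The nonnegative even function $(1+\cos3x)f^{*n}(x)$ has Fourier transform
\begin{equation}
F_Z(\omega)=F_X^n(\omega)+\tfrac12F_X^n(\omega-3)+\tfrac12F_X^n(\omega+3).
\end{equation}
For $|\omega|<2$ this equals $F_X^n(\omega)$. Hence the function is a density, $\sigma_z^2=n\sigma_x^2$, and (\ref{mse}) holds for $|\omega|<2$ with $\gamma=1/n$. For $|\omega|>1$, (\ref{mse}) holds because $F_X=F_X'=0$. So $X$ matches $Z$.

For $n=1$ the distributions differ, since $F_Z(3)=\frac12$ and $F_X(3)=0$. For $n=3$, suppose that a characteristic function $F$ satisfies $|F|=|F_Z|^{1/3}$. Then $|F(3)|=2^{-1/3}$ and $F(6)=0$. The matrix $[F(3a-3b)]_{a,b=0}^{2}$ must be positive semi-definite, but its determinant is
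\begin{equation}
1-2|F(3)|^2=1-2^{1/3}<0 ,
\end{equation}
a contradiction.

\end{document}
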